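# The Price of an Unknown Factor Graph in Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in Multi-Agent Multi-Armed Bandits (MAMABs) when the learner observes every local reward but does not know which agents it depends on. Local means lie in $[0,1]$ and the noise is Gaussian. The number of actions per agent, the factor arity $d\ge2$ and the agent degree $D\ge3$ are fixed. With $N$ agents, horizon $T$ and a known graph, the minimax regret is $\tilde\Theta(N\sqrt T)$. We prove that for an unknown graph of bounded treewidth it is

$$\tilde\Theta\Big(\min\Big\{N\,T^{\frac{2d-2}{3d-2}},\;N^{d/2}\sqrt T\Big\}\Big).$$

For pairwise graphs of treewidth $w\le\min\{\log_2N,\frac25\log_2T\}$, not knowing the graph multiplies the minimax regret by $2^{\Theta(w)}$, up to logarithmic factors. Without a bound on the treewidth, binary pairwise instances of degree three force regret $NT^{3/5-o(1)}$ when $N\ge T^{2/5}$. Thus treewidth, which governs the cost of planning, also governs regret once the graph has to be learned. The upper bounds are information-theoretic: the algorithm is not claimed to run in polynomial time.

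## 1 Introduction

In a Multi-Agent Multi-Armed Bandit (MAMAB) [5, 17, 18], each of $N$ agents selects one of $K$ actions. The global reward is a sum of local rewards, each depending on a few agents. A *factor graph* records these dependencies and makes learning possible despite the $K^N$ global actions. In a radio network, for instance, it records which antennas interfere with which cells.

Vannella, Proutiere and Jeong [17] study the statistical and computational costs of this problem when the graph is given. The two costs depend on different parameters. Regret bounds scale with the sizes of the reward tables, whereas planning by variable elimination is exponential in the treewidth. They leave open the case in which the graph must be learned.

This case raises a new difficulty. Random actions reveal the graph but are expensive, and exploring with them gives regret of order $T^{2/3}$ per agent [2]. Near-optimal actions are cheap, but they may almost never activate a hidden interaction. We ask when they suffice to recover the rate $\sqrt T$.

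**Contributions.** We fix $K$, the maximal number $d\ge2$ of agents per factor, and the maximal number $D$ of factors per agent. Local means are bounded, and each local reward is observed in independent Gaussian noise.

*1) Regret lower bounds.* Forests of degree two already force regret of order $\min\{NT^{(2d-2)/(3d-2)},N^{d/2}\sqrt T\}$. For pairwise factors and $D\ge3$, we use Ruzsa–Szemerédi graphs to prove a lower bound that grows exponentially with the treewidth, until the treewidth is logarithmic in $\min\{N,T\}$.

*2) Exploration without the graph.* Given an estimated instance of small treewidth, we construct a distribution that is near-optimal for it in expectation. This distribution is informative about every competing instance of bounded arity and degree.

*3) The ESR algorithm.* Exploration by Separator Resampling (ESR) matches the forest lower bound up to a factor $(2^w\log NT)^{O(1)}$ on every graph of treewidth $w$. It does not need to know $w$. It uses exhaustive search.

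The table gives the minimax regret per agent, up to factors polylogarithmic in $NT$, for $N\ge3T^{2/3}$ and $D\ge3$.

| Factor graph | Regret per agent |
|---|---|
| Known | $T^{1/2}$ (standard) |
| Unknown, bounded treewidth, $d=2$ | $T^{1/2}$ |
| Unknown, bounded treewidth, $d=3,4,\dots$ | $T^{4/7},\ T^{3/5},\dots$, in general $T^{\frac{2d-2}{3d-2}}$ |
| Unknown, any treewidth, $d=2$ | between $T^{3/5-o(1)}$ and $T^{2/3}$ |
| Unknown, no degree bound, at most $N$ factors | $T^{2/3}$ |

We do not determine the exponent in the fourth row.

## 2 Related Work

MAMABs with a known graph have been studied through optimism [5], Thompson sampling [11, 18], and approximations of the instance-specific lower bound [17]. They are a special case of combinatorial semi-bandits [13]. Amin et al. [4] study graphical bandits in which only the global reward is observed. In [4, 17], small width is used to control running time.

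The closest work on unknown graphs is that of Agarwal et al. [2], on bandits with sparse network interference. They obtain regret of order $\sqrt T$ per unit with known neighborhoods, and of order $T^{2/3}$ with unknown ones, by uniform exploration followed by sparse regression. Jamshidi et al. [10] give bounds that depend on the structure of the interference graph. We improve on $T^{2/3}$ under bounded degree and treewidth, and show that the degree bound cannot be dropped.

The tension between cheap and informative actions also drives the $T^{2/3}$ lower bound of Hao et al. [9] for sparse linear bandits. There the action set is designed freely. Here it is always $[K]^N$, so any restriction has to be enforced by a sparse graph with bounded rewards.

We use several classical tools. These are the second-moment method for sparse detection [1], the Kiefer–Wolfowitz argument [12], phased elimination [14], and balanced tree decompositions [7]. Our resampling step is related to the junction-tree factorization [19]. Graphs with many large induced matchings are due to Ruzsa and Szemerédi [16], building on Behrend [6]. The antipodal-pair argument we use appears in [3], and such graphs have given lower bounds in property testing [8].

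## 3 Problem Setting

There are $N\ge2$ agents, each with $K\ge2$ actions. The set of global actions is $\mathcal A=[K]^N$.

**Rewards and their factor graph.** An instance $\theta$ has $\rho$ factors. Factor $e$ has a nonempty *scope* $S_e\subseteq[N]$ and a mean $\theta_e:\mathcal A\to[0,1]$ that depends only on $a_{S_e}$. Scopes may repeat. We write $\theta(a)=\sum_e\theta_e(a)$.

The factor graph joins each factor to the agents in its scope. The *arity* is the largest size of a scope. The *degree* is the largest number of scopes containing one agent. The *treewidth* is that of the factor graph, so forests have treewidth one. An instance of degree at most $D$ has $\rho\le DN$.

**Sequential decision process.** The learner knows $N$, $K$, $\rho$, the horizon $T\ge2$, and bounds $d$ and $D$ on the arity and degree. It knows neither the scopes nor the means. In round $t$ it selects $a_t\in\mathcal A$ and observes, for every $e$, the value $\theta_e(a_t)$ plus independent $\mathcal N(0,1/2)$ noise, as in [17].

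**Regret minimization.** Let $\Delta(a)=\max_b\theta(b)-\theta(a)$. The best action need not be unique. Define

$$R^\pi_\theta(T)=\mathbb E\sum_{t=1}^T\Delta(a_t),\qquad R^\star_w(N,T)=\inf_\pi\sup_\theta R^\pi_\theta(T),$$

where the supremum is over instances of arity at most $d$, degree at most $D$ and treewidth at most $w$, with $w\ge1$. Positive constants $c,C$ depend only on $K,d,D$. The notation $\tilde\Theta$ hides powers of $\log(NT)$. The central rate is

$$\mathcal B_d(N,T)=\min\Big\{NT^{\frac{2d-2}{3d-2}},N^{d/2}\sqrt T\Big\}=N\sqrt T\,\min\Big\{N,T^{\frac1{3d-2}}\Big\}^{\frac{d-2}2}.\tag{1}$$

If the graph is known, optimism with one confidence interval per table entry has regret $\tilde O(\rho\sqrt{K^dT})$ at any treewidth; see [13]. Conversely, $N$ independent two-armed bandits force regret $cN\sqrt T$ [14]. The known-graph rate is therefore $\tilde\Theta(N\sqrt T)$, and

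$$R_w^\star(N,T)\ge cN\sqrt T.\tag{2}$$

## 4 Regret Lower Bounds

We give three lower bounds, caused respectively by the arity, the treewidth and the degree.

**Theorem 4.1.** *If $d\ge2$ and $D\ge2$, then $R_1^\star(N,T)\ge c\,\mathcal B_d(N,T)$.*

**Theorem 4.2.** *Let $d\ge2$, $D\ge3$ and $\beta=\min\{2^{w/2},N^{1/2},T^{1/5}\}$. Then*

$$R_w^\star(N,T)\ge c\,N\sqrt{\beta T}\;e^{-C\sqrt{\log\beta}}.$$

*In particular, if $N\ge T^{2/5}$ and $w\ge\frac25\log_2T$, then $R^\star_w(N,T)\ge NT^{3/5-o(1)}$ as $T\to\infty$.*

**Theorem 4.3.** *Let $T\ge8$ and $N\ge3T^{2/3}$. For every algorithm, some instance with arity one, at most $N$ factors and unrestricted degree has regret at least $c_0NT^{2/3}$, where $c_0>0$ is absolute.*

All hard instances use the two actions $\{0,1\}$. For larger $K$, the remaining actions duplicate action $0$.

The theorems follow from one lemma. A *gadget* of size $s$ has two parts.

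1. A fixed instance with at most $s$ agents and at most $s$ factors. We denote its gap function by $\lambda(a)$ and call it the *loss*.
2. A finite set $\Omega$ and, for each $\omega\in\Omega$, a list of $r\le s$ *hidden scopes*. Under $\omega$, each hidden scope $S$ carries an additional factor with mean $\varepsilon\prod_{j\in S}a_j$.

An action *touches* $\omega$ if at least one of these $r$ products equals one.

**Lemma 4.4.** *Suppose that, for some $p\ge0$ and $\kappa>0$, a gadget satisfies:*

- *(G1) for each $\omega$, some action of loss at most $\varepsilon r/2$ makes all $r$ products equal to one;*
- *(G2) each action $a$ touches at most a fraction $p+\lambda(a)/\kappa$ of $\Omega$.*

*Suppose also that $2/T\le\varepsilon^2\le1$, $96p\varepsilon^2T\le1$ and $N\ge3sr$. Then every algorithm has regret at least*

$$\frac{N}{1152\,s}\min\Big\{\frac\kappa{\varepsilon^2},\;\varepsilon rT\Big\}$$

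*on some instance with $N$ agents and at most $N$ factors. This instance is a disjoint union of copies of the gadget, each with the hidden factors of at most one $\omega$, and of single agents with at most one factor.*

A direct Kullback–Leibler bound would charge $r\varepsilon^2$ for each round that touches $\omega$. The lemma charges only $\varepsilon^2$, because the learner does not know which $r$ of its observations to pool. The proofs are in App. A.

## 5 Exploration without the Graph

Suppose the learner has an estimate $\hat\theta$ and a nonempty set $\mathcal V$ of actions that are near-optimal for it. It needs a cheap distribution from which $\theta(a)$ can be estimated for all $a\in\mathcal V$, although the scopes of $\theta$ may differ from those of $\hat\theta$.

A *pattern* is an assignment of actions to a set of agents. We write $\mu(a_W)$ for the probability that an action drawn from $\mu$ agrees with $a$ on $W$.

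### 5.1 Construction

**Balanced decomposition.** Every graph with $N$ vertices and treewidth $k$ has a rooted tree decomposition of depth $O(\log N)$ and width at most $3k+2$ [7]. Let $\hat\theta$ have arity at most $d$ and treewidth $\hat w$. Replacing factor nodes by their scopes in a decomposition shows that the graph joining agents with a common factor has treewidth less than $d(\hat w+1)$.

We thus obtain a rooted tree with bags $B_v\subseteq[N]$ of size at most $b=3d(\hat w+1)$, such that every scope of $\hat\theta$ lies in a bag. For each agent $j$, attach a new leaf $v(j)$ with bag $\{j\}$ to a node whose bag contains $j$. The depth is at most some $h=O(\log N)$ that depends only on $N$.

Let $H$ range over the subsets of $\{0,\dots,h\}$ with at most $2d$ elements. There are $Q\le(h+2)^{2d}$ of them. Let $C_v^H$ be the union of the bags of those ancestors of $v$, including $v$, whose depth is in $H$. Set

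$$W_{j,H}=\{j\}\cup C^H_{v(j)}.$$

**Covering.** Let $\mathcal P$ be the set of triples $(j,H,u)$ such that $u$ is the restriction to $W_{j,H}$ of an action in $\mathcal V$. Let $\mu$ maximize $\sum_{(j,H,u)\in\mathcal P}\log\mu(u)$ over distributions on $\mathcal V$. For $a\in\mathcal V$, define

$$M_j(a)=\max_H\frac1{\mu(a_{W_{j,H}})}.$$

**Resampling.** Let $V_v$ be the union of the bags in the subtree rooted at $v$. For a child $v'$ of $v$, let $I_{v'}=V_{v'}\setminus B_v$. Define $\mu^H$ as the law of the output of the following procedure.

1. Draw $\xi\sim\mu$.
2. Visit the depths in $H$ in increasing order. For every node $v$ at the current depth and every child $v'$ of $v$, independently redraw $\xi$ on $I_{v'}$ from $\mu$, conditioned on the current values on $C_v^H$.

The exploration distribution $\bar\mu$ is the uniform mixture of the $\mu^H$.

### 5.2 Guarantee

A function of the agents in a set $U$ has *order at most $r$* if it is a sum of functions that each depend on at most $r$ of these agents.

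**Theorem 5.1.** *There is a number $\Phi=\Phi(\hat w)\ge1$, with $\Phi\le(2^{\hat w}\log N)^C$, such that:*

1. *$\mathbb E_{\bar\mu}\hat\theta\ge\min_{a\in\mathcal V}\hat\theta(a)$;*
2. *$\sum_jM_j(a)\le\Phi N$ for every $a\in\mathcal V$;*
3. *for every $a\in\mathcal V$, every nonempty set $U$ of at most $2d$ agents, and every function $f$ of $U$ of order at most $d$,*

$$f(a)^2\le\Phi\,\Big(\max_{j\in U}M_j(a)\Big)^d\;\mathbb E_{\bar\mu}f^2 .$$

The proof is in App. B. The set $U$ need not lie in any bag. We apply the theorem to the difference of two candidates for one factor. This difference can involve $2d$ agents, yet the exponent in part 3 is only $d$. This is what allows us to match Theorem 4.1 without identifying the true scopes.

## 6 The ESR Algorithm

ESR runs in phases and maintains a set of plausible instances. Define

$$L=\log\big(3\rho T^2(2NK)^{2d}\big),\qquad G(\delta)=\min\big\{N^{d-2},\delta^{-(d-2)/d}\big\}.$$

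Within a phase, let $n_u$ be the number of rounds in which pattern $u$ is played, and let $\bar r_{e,u}$ be the average reward of factor $e$ over these rounds. An instance $\theta'$ with scopes $S'_e$ is *consistent* with the phase if

$$|\bar r_{e,u}-\theta'_e(u)|\le\sqrt{L/n_u}$$

for every $e$, every $U\supseteq S'_e$ with $|U|\le2d$, and every pattern $u$ on $U$ with $n_u\ge1$.

**Algorithm 1** ESR

Let $\mathcal H_0$ be the set of instances with $\rho$ factors, arity at most $d$ and degree at most $D$. For $\ell=0,1,\dots$, until round $T$:

1. Set $\delta_\ell=2^{-\ell-1}$ and $\gamma_\ell=2DN\delta_\ell$.
2. **Estimation.** Select $\hat\theta\in\mathcal H_\ell$ of smallest treewidth $\hat w$. Let $\hat\Delta$ be its gap function, and let $\mathcal V_\ell=\{a:\hat\Delta(a)\le2\gamma_\ell\}$.
3. **Exploration.** Build $\bar\mu$ from $(\hat\theta,\mathcal V_\ell)$. Play
$$\tau_\ell=\big\lceil2^{12}K^{2d}\,\Phi(\hat w)^{d+1}L\,G(\delta_\ell)/\delta_\ell^2\big\rceil$$
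independent actions from $\nu=(1-\delta_\ell)\bar\mu+\delta_\ell\,\mathrm{Unif}(\mathcal A)$.
4. **Elimination.** Let $\mathcal H_{\ell+1}$ contain the members of $\mathcal H_\ell$ that are consistent with this phase. If there are none, play arbitrarily from then on.

**Upper bound.** The next two results are proved in App. C.

**Theorem 6.1.** *Let $d\ge2$. On every instance of arity at most $d$, degree at most $D$ and treewidth at most $w$,*

$$R^{\mathrm{ESR}}_\theta(T)\le\big(2^w\log(NT)\big)^C\,\mathcal B_d(N,T).$$

For comparison, we record the explore-then-commit rate of [2] in our model.

**Proposition 6.2.** *Some algorithm has regret at most $7K^d\rho\sqrt L\,T^{2/3}+2\rho$ on every instance of arity at most $d$, whatever its degree and treewidth.*

Combining Theorem 6.1 with Theorems 4.1 and 4.2 gives the main result.

**Corollary 6.3.**

1. *For fixed $d\ge2$, $D\ge2$ and $w\ge1$, and all $N,T\ge2$, we have $R_w^\star(N,T)=\tilde\Theta(\mathcal B_d(N,T))$.*
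2. *For $d=2$, $D\ge3$ and $1\le w\le\min\{\log_2N,\frac25\log_2T\}$,*
$$c\,2^{w/5}\le\frac{R^\star_w(N,T)}{N\sqrt T}\le\big(2^w\log(NT)\big)^C.$$
3. *For $d=2$, $D\ge3$ and $T=\lceil N^\alpha\rceil$ with $\alpha>0$ fixed, $R_w^\star(N,T)=N^{1+o(1)}\sqrt T$ if and only if $w=o(\log N)$.*

## 7 Conclusions

For fixed action sets, arity, degree and treewidth, we determined the minimax regret with an unknown factor graph up to logarithmic factors. In this regime pairwise interactions cost essentially nothing to learn, while higher arities change the exponent of $T$ in large systems. For pairwise graphs, the cost grows exponentially with the treewidth, up to logarithmic width.

Two questions remain open. The first is the exponent for pairwise graphs of bounded degree and unrestricted treewidth, which lies in $[3/5,2/3]$. The second is whether the rate of ESR can be attained in polynomial time.

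# Appendix

## A Lower bound proofs

### A.1 Proof of Lemma 4.4

**The prior.** Take $g=\lfloor N/(3s)\rfloor\ge r$ copies of the fixed part of the gadget. Add a pool of $2gr$ factor indices, each with its own dummy agent. This uses at most $3gs\le N$ agents and at most $N$ factors. The remaining agents are isolated.

Assign disjoint ordered $r$-tuples of pool indices to the copies, uniformly at random. Independently, each copy is *null* with probability $1/2$, and otherwise receives a uniform $\omega\in\Omega$. A non-null copy places its hidden factors at its assigned indices. Every other pool index is a factor of mean zero on its dummy agent.

The regret is the sum of the regrets in the copies. Fix one copy, and condition on the states and tuples of all the others. Its tuple $\sigma$ is then uniform among the $r$-tuples from a set of $P\ge gr\ge r^2$ indices.

Let $\mathbb P_0$ be the law of the interaction when this copy is null. It does not depend on $\sigma$. Let $\mathbb P_\omega$ be the law under $\omega$, averaged over $\sigma$. Let $Z_\omega$ be the number of rounds that touch $\omega$ in this copy, and put $q=\lfloor1/(2\varepsilon^2)\rfloor\le T/4$.

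**Change of measure.** We claim that

$$\mathbb P_\omega(Z_\omega>q)\le\sqrt{6\,\mathbb P_0(Z_\omega>q)}.\tag{3}$$

Modify the environment so that the hidden factors of the copy have mean zero after the first $q$ touching rounds. This does not change the probability of $\{Z_\omega\le q\}$.

Let $Y_t\in\mathbb R^P$ be the observations at the $P$ indices, and let $m_t^\sigma$ be their conditional mean in the modified environment. It is determined by $a_1,\dots,a_t$. The likelihood ratio with respect to $\mathbb P_0$ is

$$\mathcal L_\sigma=\exp\sum_t\big(2\langle m_t^\sigma,Y_t\rangle-\|m_t^\sigma\|^2\big).$$

For two tuples $\sigma,\sigma'$, the product $\mathcal L_\sigma\mathcal L_{\sigma'}$ equals the likelihood ratio for the means $m^\sigma_t+m_t^{\sigma'}$, multiplied by $\exp(2\sum_t\langle m_t^\sigma,m_t^{\sigma'}\rangle)$. Let $X$ be the number of indices that the two tuples share. On every trajectory,

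$$2\sum_t\langle m_t^\sigma,m_t^{\sigma'}\rangle\le2q\varepsilon^2X\le X.$$

Hence $\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]\le e^X$. For independent uniform tuples, $\mathbb E\binom Xk\le(r^2/P)^k/k!\le1/k!$. Therefore

$$\mathbb E_0\big[(\mathbb E_\sigma\mathcal L_\sigma)^2\big]\le\mathbb Ee^X=\sum_{k\ge0}(e-1)^k\,\mathbb E\binom Xk\le e^{e-1}<6.$$

The Cauchy–Schwarz inequality gives (3).

**Regret.** Let $R_0=\mathbb E_0\sum_t\lambda(a_t)$ be the regret of the copy when it is null. Suppose that $R_0\le\kappa/(96\varepsilon^2)$. By (G2) and Markov's inequality,

$$\frac1{|\Omega|}\sum_\omega\mathbb P_0(Z_\omega>q)\le2\varepsilon^2\Big(pT+\frac{R_0}\kappa\Big)\le\frac1{24}.$$

By (3) and Jensen's inequality, the average of $\mathbb P_\omega(Z_\omega>q)$ is at most $1/2$. By (G1), each round that does not touch the true $\omega$ costs at least $\varepsilon r/2$. The average regret of the non-null copy is thus at least $\frac12\cdot\frac{3T}4\cdot\frac{\varepsilon r}2$.

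Whether or not the supposition holds, the copy has expected regret at least $\frac12\min\{\kappa/(96\varepsilon^2),3\varepsilon rT/16\}$. Summing over the $g\ge N/(6s)$ copies proves the lemma. ∎

### A.2 Proof of Theorem 4.1

For $d=2$ the claim is (2). Let $d\ge3$ and $M=\lfloor\min\{N/(9d),T^{1/(3d-2)}\}\rfloor$. If $M<6$, the claim follows from (1) and (2). Assume $M\ge6$.

The fixed part of the gadget consists of $d$ disjoint chains. Each chain has agents $x_0,\dots,x_M$ and $y_1,\dots,y_M$. For each $i\in[M]$ it has a factor with mean

$$\mathbb 1\{x_i=x_{i-1}+y_i\},$$

where the sum is taken in the integers. The loss is the number of violated equations. By telescoping, a chain with $k$ violations has $\sum_iy_i\le1+2k$.

Let $\Omega=[M]^d$ and $r=1$. The hidden scope of $\omega$ contains the agent $y_{\omega_k}$ of chain $k$, for each $k\in[d]$. With this factor added, the graph is a tree of degree two.

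Any one $y_i$ per chain can be set to one at zero loss, so (G1) holds. An action of zero loss touches at most one $\omega$. An action of loss $\lambda\ge1$ touches at most a fraction $(1+2\lambda)/M\le3\lambda/M$ of $\Omega$. So (G2) holds with $p=M^{-d}$ and $\kappa=M/3$.

Apply Lemma 4.4 with $s=3dM$ and $\varepsilon^2=M^d/(96T)$. Its conditions hold because $192\le M^d\le T$ and $9dM\le N$. The regret is at least

$$c\,\frac NM\min\big\{TM^{1-d},\sqrt{M^dT}\big\}=c\,N\sqrt T\,M^{(d-2)/2},$$

where the equality uses $T\ge M^{3d-2}$. Comparing with (1) completes the proof. ∎

### A.3 Programs as pairwise instances

Consider straight-line programs on one-bit registers, with three kinds of instructions:

- *guess* writes an arbitrary bit to a register;
- *nand* reads two registers and then writes their NAND to a register;
- *assert* reads a register and requires it to equal one.

Every register is written before it is read. A run is *accepting* if all its assertions hold.

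**Lemma A.1.** *A program with $S$ instructions, $B$ registers and at least one accepting run can be represented by a binary instance of arity at most two and degree at most three, with $O(S)$ agents and factors, such that:*

1. *each guess is represented by an agent of degree one;*
2. *the actions of zero loss correspond to the accepting runs, and all other actions have loss at least $1/5$;*
3. *the graph joining agents with a common factor has a path decomposition with one bag per instruction, in program order. Each bag has size at most $B+6$, and the bag of a guess contains its agent.*

*Proof.* For each access to a register, create a *port* agent and a *wire* agent. Penalize by one a disagreement between them. For each read, also penalize by one a disagreement between its wire agent and that of the previous access to the same register.

Give the port $x$ of an assertion the penalty $1-x$. For a nand with input ports $x,y$ and output port $z$, write $\bar z=1-z$ and use the three pairwise terms of Rosenberg's penalty [15]:

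$$xy,\qquad-2\bar zx,\qquad3\bar z-2\bar zy.$$

Their sum is a nonnegative integer, and it vanishes exactly when $\bar z=xy$.

Each term takes values in $[-2,3]$. Turn it into a factor with mean $(3-\text{term})/5$. The loss is then one fifth of the total penalty, which gives part 2. Every agent belongs to at most three factors, and the port of a guess belongs to one.

For part 3, the bag of an instruction contains its own agents, of which there are at most six. It also contains, for each register, the wire agent of the latest access before this instruction. ∎

### A.4 Proof of Theorem 4.2

Let $m=\lfloor\sqrt{\log_2\beta}\rfloor-m_0$, where $m_0$ is a large absolute integer. If $m<3$, then $\beta$ is bounded and (2) suffices. Assume $m\ge3$. The implied constants in the size and width bounds below do not depend on $m_0$.

**The fixed part.** Let $\Omega=\{0,\dots,2^m-1\}^m$ and $n=|\Omega|=2^{m^2}$. The squared Euclidean norm takes at most $m4^m$ values on $\Omega$. Hence, for some integer $R$, the set

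$$\mathcal X=\{x\in\Omega:\|x\|^2=R\}$$

has size $r\ge n/(m4^m)$.

Introduce a *left terminal* for each point of the sumset $\Omega+\Omega$, and a *right terminal* for each point of $\Omega-\Omega$. There are at most $2^mn$ of each. Consider the following program.

1. Guess the $m^2$ bits of a point $z\in\Omega$.
2. Visit the left terminals in increasing lexicographic order, and then the right terminals in the same order. At the terminal with point $u$, guess a bit, and assert that either this bit is zero or $\|u-z\|^2=R$.

With $u$ and $R$ hard-wired, schoolbook arithmetic performs each check with $\mathrm{poly}(m)$ instructions and $O(m)$ reusable work registers. Lemma A.1 gives an instance of size $s\le n2^{O(m)}$, with $s\ge r$ and $B=m^2+O(m)$. We identify each terminal with the agent representing its guess.

**The hidden factors.** For $\omega\in\Omega$ and each $x\in\mathcal X$, take the scope consisting of the left terminal $\omega+x$ and the right terminal $\omega-x$. These $r$ scopes form a matching, so the degree remains at most three.

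Choosing $z=\omega$ allows all these terminals to equal one at zero loss. This gives (G1).

Now suppose that an action of zero loss, with guess $z$, touches $\omega$. For some $x\in\mathcal X$, the parallelogram law gives

$$2R=\|\omega+x-z\|^2+\|\omega-x-z\|^2=2\|\omega-z\|^2+2R.$$

Hence $\omega=z$. Every other action has loss at least $1/5$. So (G2) holds with $p=1/n$ and $\kappa=1/5$.

**Treewidth.** As $x$ increases lexicographically, $\omega+x$ increases and $\omega-x$ decreases. The hidden pairs are therefore nested in program order.

Move two pointers inward from the ends of the path decomposition of Lemma A.1, one step at a time, until they meet. By nestedness, the moves can be ordered so that each hidden pair is visited simultaneously. At each step, take the union of the two current bags.

The new bags cover all scopes. Each agent occupies an interval of the original bags. If both pointers enter this interval, it contains their meeting point, so neither pointer leaves it. Each agent therefore occupies an interval of the new bags as well. The factor graph thus has treewidth at most $2(B+6)=2m^2+O(m)$.

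**Parameters.** We have $m^2+2m_0m\le\log_2\beta$. For $m_0$ large, this implies that the treewidth is at most $w$, that $3sr\le N$, and that $n^5\le T$. Also $n\ge512$.

Lemma 4.4 applies with $\varepsilon^2=n/(96T)$. Since $T/n\ge n^{3/2}\sqrt T\ge r\sqrt{nT}$, the regret is at least

$$c\,\frac Ns\min\Big\{\frac Tn,\;r\sqrt{nT}\Big\}=c\,\frac rs\,N\sqrt{nT}\ge N\sqrt{nT}\;2^{-O(m)}.$$

Finally, $n\ge\beta2^{-O(m)}$ and $m\le\sqrt{\log_2\beta}$. ∎

### A.5 Proof of Theorem 4.3

Let $M=\lfloor T^{1/3}\rfloor$. The fixed part has $M$ agents, each with a factor of mean $(1-a_j)/2$. Let $\Omega=[M]$, $r=s=M$ and $\varepsilon=1/M$. All $r$ hidden scopes of $\omega$ equal $\{\omega\}$.

An action with $k$ ones has loss $k/2$ and touches a fraction $k/M$ of $\Omega$. Hence (G1) holds, and (G2) holds with $p=0$ and $\kappa=M/2$. The assumptions give $2/T\le\varepsilon^2$ and $N\ge3M^2$. Lemma 4.4 yields regret at least $NM^2/2304$. ∎

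## B Proof of Theorem 5.1

### B.1 Covering

The objective defining $\mu$ is finite at the uniform distribution on $\mathcal V$. So $\mu(u)>0$ for every $(j,H,u)\in\mathcal P$. At the maximizer, the derivative toward the point mass at $a\in\mathcal V$ is nonpositive. This gives

$$\sum_jM_j(a)\le\sum_{j,H}\frac1{\mu(a_{W_{j,H}})}\le|\mathcal P|\le NQK^{2db+1}.\tag{4}$$

### B.2 Properties of resampling

Fix $H$ and write $C_v=C_v^H$.

**Lemma B.1.** *Let $\xi\sim\mu^H$.*

1. *For every node $v$, the law of $\xi$ on $C_v\cup B_v$ is the marginal of $\mu$.*
2. *If the depth of $v$ is in $H$, then given $\xi_{C_v}$, the restrictions of $\xi$ to the sets $V_{v'}$, for the children $v'$ of $v$, are independent.*

*Proof.* By the definition of a tree decomposition, $I_{v'}$ meets no bag outside the subtree of $v'$. The sets redrawn at one depth are therefore disjoint. Moreover, the values on $C_v\cup B_v$ are final once all steps at depths smaller than that of $v$ are complete.

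We show by induction on the depth that, at that moment, the law on the larger set $C_v\cup V_v$ is the marginal of $\mu$. This is true at the root. Let $v'$ be a child of $v$.

If the depth of $v$ is not in $H$, nothing is redrawn at that depth, and $C_{v'}\cup V_{v'}\subseteq C_v\cup V_v$. If it is in $H$, then $C_{v'}\cup V_{v'}=C_v\cup I_{v'}$. The values on $C_v$ have the marginal law of $\mu$, and those on $I_{v'}$ are drawn from the corresponding conditional law. This proves part 1.

For part 2, every later redraw in the subtree of $v'$ conditions only on coordinates in $C_v\cup I_{v'}$. The final values on $V_{v'}\subseteq B_v\cup I_{v'}$ thus depend only on $\xi_{C_v}$ and on randomness private to that subtree. ∎

Every scope of $\hat\theta$ lies in a bag. Hence $\mathbb E_{\mu^H}\hat\theta=\mathbb E_\mu\hat\theta$ for all $H$, which proves part 1 of the theorem.

### B.3 Functions of low order

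Fix $a\in\mathcal V$. Consider a law on the patterns of a set $U$ under which $a_U$ has positive probability. Let $\Lambda_r(U)$ be the smallest number such that

$$f(a)^2\le\Lambda_r(U)\,\mathbb Ef^2$$

for every function $f$ of $U$ of order at most $r$. Note that $\Lambda_0(U)=1$.

**Lemma B.2.** *If $U$ is partitioned into independent groups $U_1,\dots,U_k$, then*

$$\Lambda_r(U)\le\sum_{r_1+\dots+r_k\le r}\ \prod_{i=1}^k\Lambda_{r_i}(U_i).$$

*Proof.* For each group, apply Gram–Schmidt to the increasing sequence of spaces of functions of order at most $0,1,2,\dots$. Label each basis function by the stage at which it enters. The sum of $\varphi(a)^2$ over the basis functions with label at most $r_i$ equals $\Lambda_{r_i}(U_i)$.

By independence, products of one basis function per group are orthonormal. On the support of the law, a function of order at most $r$ is a linear combination of products whose labels sum to at most $r$. The Cauchy–Schwarz inequality gives the claim. ∎

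Now fix $U$ with $1\le|U|\le2d$. Call a node *branching* if it is the lowest common ancestor of $v(i)$ and $v(j)$ for two distinct $i,j\in U$. There are at most $2d-1$ such nodes. Let $H$ be the set of their depths. Let $\xi\sim\mu^H$ and write $W_j=W_{j,H}$.

A *stage* is a pair $(U',F)$ of one of two kinds:

- $U'=U$ and $F=\emptyset$;
- $F=C_v$ for a branching node $v$, and $U'$ is the nonempty set of agents of $U$ whose leaves lie in the subtree of one child of $v$.

In both cases $F\subseteq W_j$ for all $j\in U'$. Put

$$m(U',F)=\max_{j\in U'}\frac{\mu(a_F)}{\mu(a_{W_j})}\ge1.$$

We claim that, conditionally on $\xi_F=a_F$, the pattern $a_{U'}$ has positive probability and

$$\Lambda_r(U')\le A_{|U'|}\;m(U',F)^r\qquad(0\le r\le d),\tag{5}$$

where $A_k\ge1$ depends only on $k$ and $d$. We use induction on $|U'|$. The inequality is immediate for $r=0$, so let $r\ge1$.

If $U'=\{j\}$, part 1 of Lemma B.1 gives

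$$\mathbb P(\xi_j=a_j\mid\xi_F=a_F)\ge\frac{\mu(a_{W_j})}{\mu(a_F)}.$$

So $\Lambda_r(U')\le m(U',F)$, and (5) holds with $A_1=1$.

If $|U'|\ge2$, let $v$ be the lowest common ancestor of the leaves of $U'$. It is branching, and $F\subseteq C_v$. By Lemma B.1,

$$\alpha:=\mathbb P(\xi_{C_v}=a_{C_v}\mid\xi_F=a_F)=\frac{\mu(a_{C_v})}{\mu(a_F)}>0.$$

The children of $v$ split $U'$ into smaller groups $U_1,\dots,U_k$, which are independent given $\xi_{C_v}=a_{C_v}$. Each $(U_i,C_v)$ is a stage, and

$$1\le m(U_i,C_v)\le\alpha\,m(U',F).$$

Positivity of the probability of $a_{U'}$ follows from independence and induction. By induction and Lemma B.2, the value of $\Lambda_r(U')$ conditionally on $\xi_{C_v}=a_{C_v}$ is at most $A_{|U'|}(\alpha\,m(U',F))^r$, for a suitable $A_{|U'|}$.

Weakening the conditioning to $\xi_F=a_F$ multiplies this bound by at most $1/\alpha$. Since $\alpha^{r-1}\le1$, (5) follows.

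Apply (5) to the stage $(U,\emptyset)$, and use $\bar\mu\ge\mu^H/Q$. With $A=\max_{k\le2d}A_k$, we obtain

$$f(a)^2\le AQ\Big(\max_{j\in U}M_j(a)\Big)^d\,\mathbb E_{\bar\mu}f^2.$$

Together with (4), this proves parts 2 and 3 with $\Phi=AQK^{2db+1}$. ∎

## C Regret upper bounds

### C.1 Confidence sets

Consider a completed phase of $\tau$ independent draws from a distribution $\nu$. Call it *accurate* if both of the following hold:

- the true instance is consistent with it;
- $n_u\ge\tau\nu(u)/2$ for every pattern $u$ on at most $2d$ agents with $\tau\nu(u)\ge8L$.

Given the past and the actions of the phase, each consistency inequality fails for the true instance with probability at most $2e^{-L}$. Given the past, each count inequality fails with probability at most $e^{-L}$, by the Chernoff bound. There are at most $(2NK)^{2d}$ patterns and at most $T$ phases. So all completed phases are accurate with probability at least $1-1/T$.

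**Lemma C.1.** *Let $\theta'$ have arity at most $d$ and be consistent with an accurate phase. For each $e$, the function $f=\theta'_e-\theta_e$ satisfies $\nu(u)f(u)^2\le8L/\tau$ for every pattern $u$ on $S_e\cup S'_e$.*

*Proof.* If $\tau\nu(u)<8L$, use $|f|\le1$. Otherwise, consistency of both instances gives $f(u)^2\le4L/n_u\le8L/(\tau\nu(u))$. ∎

### C.2 Proof of Theorem 6.1

As long as the phases are accurate, $\theta\in\mathcal H_\ell$, and hence $\hat w\le w$. We prove by induction that, if phases $0,\dots,\ell$ are accurate, then

$$|\theta'(a)-\theta(a)|\le\gamma_\ell/16\qquad\text{for all }\theta'\in\mathcal H_{\ell+1}\text{ and all }a\text{ with }\Delta(a)\le\gamma_\ell.\tag{6}$$

**Estimation.** Assume (6) for all phases before $\ell$. We first show that the estimate in phase $\ell$ satisfies

$$\{a:\Delta(a)\le\gamma_\ell\}\subseteq\mathcal V_\ell,\qquad\Delta(a)\le\gamma_\ell+2\hat\Delta(a)\ \text{ for all }a.\tag{7}$$

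For $\ell=0$ this holds because all gaps are at most $\rho\le\gamma_0$.

For $\ell\ge1$ and any $a$, let $k\le\ell-1$ be the largest index with $\Delta(a)\le\gamma_k$. Then $\gamma_k\le2\max\{\Delta(a),\gamma_\ell\}$. Since $\hat\theta\in\mathcal H_{k+1}$,

$$|\hat\theta(a)-\theta(a)|\le\tfrac18\max\{\Delta(a),\gamma_\ell\}.$$

It follows that $|\max\hat\theta-\max\theta|\le\gamma_\ell/8$. Hence $|\hat\Delta(a)-\Delta(a)|\le\frac14\max\{\Delta(a),\gamma_\ell\}$, which implies (7).

**Exploration.** Suppose that phase $\ell$ is accurate, and drop the index $\ell$. Take $\theta'\in\mathcal H_{\ell+1}$ and $a\in\mathcal V$. For a factor $e$, let $f_e=\theta_e'-\theta_e$ and $m_e=\max_{j\in S_e\cup S'_e}M_j(a)$.

The function $f_e$ has order at most $d$. By Lemma C.1 and $\nu\ge\bar\mu/2$, we have $\mathbb E_{\bar\mu}f_e^2\le16K^{2d}L/\tau$. Lemma C.1 also gives $f_e(a)^2\le8K^{2d}L/(\delta\tau)$, because $\nu(u)\ge\delta K^{-2d}$. By part 3 of Theorem 5.1,

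$$f_e(a)^2\le\frac{16K^{2d}\Phi L}\tau\min\{m_e^d,\delta^{-1}\}.$$

The minimum is at most the weighted geometric mean $m_e^2\delta^{-(d-2)/d}$. It is also at most $m_e^2(\Phi N)^{d-2}$, since $m_e\le\Phi N$. Therefore

$$|f_e(a)|\le4m_e\sqrt{K^{2d}\Phi^{d-1}LG(\delta)/\tau}.$$

Both instances have degree at most $D$, so $\sum_em_e\le2D\sum_jM_j(a)\le2D\Phi N$. By the choice of $\tau$,

$$|\theta'(a)-\theta(a)|\le8DN\sqrt{K^{2d}\Phi^{d+1}LG(\delta)/\tau}\le\frac{DN\delta}8=\frac\gamma{16}.$$

Together with (7), this proves (6).

**Regret.** Suppose that all phases before $\ell$ are accurate. This event is determined before phase $\ell$ starts. Part 1 of Theorem 5.1 gives $\mathbb E_{\bar\mu}\hat\Delta\le2\gamma_\ell$. By (7), each round of the phase has conditional expected regret at most

$$5\gamma_\ell+\delta_\ell\rho\le12DN\delta_\ell.$$

Moreover, $\tau_\ell\le\Xi\,G(\delta_\ell)/\delta_\ell^2$ for a deterministic $\Xi$ with $1\le\Xi\le(2^w\log(NT))^C$. The rounds that follow an inaccurate phase contribute at most $\rho T\cdot\frac1T$ in expectation.

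Fix any $\delta>0$, and split the phases according to whether $\delta_\ell\ge\delta$. Since $G$ is nonincreasing,

$$R_\theta^{\mathrm{ESR}}(T)\le12DN\Big(\frac{2\,\Xi\,G(\delta)}\delta+\delta T\Big)+\rho.$$

The choice $\delta=T^{-d/(3d-2)}$ bounds this by $C\,\Xi\,NT^{(2d-2)/(3d-2)}$. The choice $\delta=\sqrt{N^{d-2}/T}$ bounds it by $C\,\Xi\,N^{d/2}\sqrt T$. Taking the smaller bound proves the theorem. ∎

### C.3 Proof of Proposition 6.2

Play $\tau=\lceil T^{2/3}\rceil$ uniform actions. Select any consistent instance $\theta'$ of arity at most $d$, and play its best action until round $T$. If there is no such instance, play arbitrarily.

If the exploration phase is accurate, Lemma C.1 gives $|\theta'(a)-\theta(a)|\le\rho K^d\sqrt{8L/\tau}$ for all $a$. The regret is therefore at most

$$\rho\tau+2\rho K^dT\sqrt{8L/\tau}+\rho\le7K^d\rho\sqrt L\,T^{2/3}+2\rho.\qquad∎$$
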